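\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\rmse}{\mathrm{RMSE}}
\newcommand{\Ab}{\mathbf{A}}\newcommand{\Cb}{\mathbf{C}}\newcommand{\Fb}{\mathbf{F}}
\newcommand{\Gb}{\mathbf{G}}\newcommand{\Ib}{\mathbf{I}}\newcommand{\Kb}{\mathbf{K}}
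\newcommand{\Mb}{\mathbf{M}}\newcommand{\Pb}{\mathbf{P}}\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\Rb}{\mathbf{R}}\newcommand{\Ub}{\mathbf{U}}\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Xb}{\mathbf{X}}\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\fb}{\mathbf{f}}\newcommand{\gb}{\mathbf{g}}\newcommand{\rb}{\mathbf{r}}
\newcommand{\tb}{\mathbf{t}}\newcommand{\ub}{\mathbf{u}}\newcommand{\wb}{\mathbf{w}}
\newcommand{\yb}{\mathbf{y}}\newcommand{\one}{\mathbf{1}}
\newcommand{\betab}{\boldsymbol{\beta}}\newcommand{\zetab}{\boldsymbol{\zeta}}
\newcommand{\thetab}{\boldsymbol{\theta}}\newcommand{\phib}{\boldsymbol{\phi}}
\newcommand{\Pib}{\boldsymbol{\Pi}}

\title{Minimax Rates for Sample Constrained Treatment Effect Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An experimenter knows $d$ covariates for each of $n$ individuals, may enroll $s$ of them in a trial, and observes one of the two potential outcomes of each enrolled individual. Under a linear model with coefficients of norm at most $B$ and noise level $\sigma$, Addanki, Arbour, Mai, Musco and Rao estimate all individual treatment effects with root mean squared error $O(\sigma+B\sqrt{\log d/n})$ using $s=\Theta(d\log d)$. They ask whether the logarithm can be removed, and whether the error can be made to decrease with $s$.

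We answer both questions. More generally, for residuals of bounded norm, we determine the minimax error up to a universal constant for \emph{every} budget $2\le s\le n$ and \emph{every} bound on the covariate spectrum. The rate is an explicit function of the singular values. A non-adaptive polynomial time design attains it, and no adaptive design improves on it. Under Gaussian noise and for $s\ge 2d$, we obtain mean squared error $(2+\epsilon)\sigma^2\bigl(1+\frac{d}{\lfloor s/2\rfloor+1-d}\bigr)+O(B^2/n)$. Our design also estimates the average treatment effect, and for $s\ge4d$ it reduces the earlier error $\tilde O(\sigma/\sqrt s+B/s)$ to the optimal $O(\sigma/\sqrt s+B/n)$. The main step is to show that volume sampling can be made to produce two disjoint samples at an additive cost that depends on neither $d$ nor $s$.
\end{abstract}

\section{Introduction}

Randomized experiments are the most reliable way to measure the effect of a treatment, but each participant adds cost and, in a clinical trial, risk. Covariates, in contrast, are often on record for the whole population. They can therefore be used to decide who should take part, and to extrapolate from the participants to everyone else.

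Addanki et al.~\cite{AAMMR} formalized this task as \emph{sample constrained treatment effect estimation}. The covariates form a matrix $\Xb\in\R^{n\times d}$ whose rows have norm at most $1$. The control and treatment outcomes are $\yb^b=\Xb\betab^b+\zetab^b$ for $b=0,1$, where $\norm{\betab^b}\le B$ and $\zetab^b$ is noise of level $\sigma$. We pick disjoint control and treatment groups of total size at most $s$, and we observe the corresponding outcomes. We then estimate the vector $\yb^1-\yb^0$ of individual treatment effects (ITE), or its mean, the average treatment effect (ATE).

With constant probability, the algorithms of~\cite[Corollary~3.7 and Theorem~4.3]{AAMMR} have errors
\begin{equation}\label{eq:old}
O\Bigl(\sigma+B\sqrt{\tfrac{\log d}{n}}\Bigr)\ \text{ for ITE},\qquad
O\Bigl(\sqrt{\log\log(n/s)}\,\Bigl(\frac{\sigma}{\sqrt s}+\frac Bs\Bigr)\Bigr)\ \text{ for ATE}.
\end{equation}
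The ITE bound uses $s=\Theta(d\log d)$ individuals in expectation. No guarantee is given for smaller budgets, and the guarantee deteriorates for larger ones. That paper leaves open the removal of the $\sqrt{\log d}$ factor and the design of an algorithm whose error decreases with $s$ up to $s=n$.

If both outcomes of a participant could be read, ITE estimation would be an instance of active regression. The difficulty is that an individual who is informative about $\yb^0$ is equally informative about $\yb^1$, so the two groups compete for the same people.

\subsection{Our Contributions}

Let $m=\lfloor s/2\rfloor$, and let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $\Xb$, padded with zeros. We scale the covariates so that the longest row has norm $1$.

\paragraph{ITE estimation.} Suppose that the residuals are arbitrary vectors with $\norm{\zetab^b}\le\sigma\sqrt n$. Up to a factor of two, this is the only property of the noise used by the ITE analysis of~\cite{AAMMR}. Our main result (Theorems~\ref{thm:ite} and~\ref{thm:itelower}) is that the minimax mean squared error, over populations whose singular values are bounded by $\sigma_1,\dots,\sigma_n$, is
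\begin{equation}\label{eq:rate}
\Theta\left(\frac{B^2}{n}+\max_{m<N\le n}\ \frac{s\,(N-m)}{\Bigl(\sum_{j\le N}\bigl(\sigma^2+B^2\sigma_j^2/n\bigr)^{-1/2}\Bigr)^2}\right).
\end{equation}
This holds for all $n$, $d$, $B$, $\sigma$ and $2\le s\le n$. The constants are universal, and the upper and lower bounds concern exactly the same budget. Two further statements make the comparison with~\eqref{eq:old} explicit.
\begin{itemize}
\item For every $s$, the root mean squared error is $O\bigl(\sigma+B(1+\sigma_{\lfloor s/4\rfloor+1})/\sqrt n\bigr)$ (Corollary~\ref{cor:ite}). This is $O(\sigma+B/\sqrt n)$ once $s\ge4d$, and it remains informative when $s\ll d$.
\item Under the Gaussian noise of~\cite{AAMMR} and for $s\ge2d$, we obtain mean squared error
\[
2(1+\epsilon)\Bigl[\sigma^2\Bigl(1+\frac{d}{m+1-d}\Bigr)+\frac{\norm{\betab^0}^2+\norm{\betab^1}^2}{n}\Bigr]
\]
for any $\epsilon>0$ (Theorem~\ref{thm:gauss}). The bound decreases with each additional pair of participants, and the constant of the term of order $\sigma^2d/s$ is asymptotically sharp.
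\end{itemize}

The key challenge is to keep the groups disjoint without wasting any of the budget. A constant factor in $s$ cannot be given away, because one more pair of participants can change~\eqref{eq:rate} by an unbounded factor. We split the population by coin flips and run volume sampling in each half. We prove that each half, although it must predict the whole population, has the same expected error as volume sampling on the whole population, up to an additive term that is unavoidable in the worst case.

\paragraph{ATE estimation.} The same algorithm estimates the ATE with error
\[
O\Bigl(\frac{\sigma}{\sqrt s}+\frac{B\,\sigma_{\lfloor s/4\rfloor+1}}{\sqrt{ns}}+\frac Bn\Bigr)
\]
(Theorem~\ref{thm:ate}). Since $\sigma_j^2\le n/j$, this is always $O(\sigma/\sqrt s+B/s)$. For $s\ge4d$ the coefficient of $B$ is smaller than in~\eqref{eq:old} by a factor of order at least $n/s$. We prove a lower bound of the same form, with $\sigma_s$ in the middle term.

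\subsection{Other Related Work}

The closest follow-up to~\cite{AAMMR} is by Ghadiri et al.~\cite{GAMMR}, who derive non-asymptotic ITE and ATE bounds for fixed outcomes by combining regression adjustment with row sampling. For experiments on the full population, Harshaw et al.~\cite{HSSZ} bound the ATE error by a ridge regression loss. We borrow their augmented covariate matrix.

With a single outcome vector, $O(d)$ labels suffice for a constant factor approximation in least squares~\cite{CP}, and Dolbeault and Chkifa~\cite{DC} obtain guarantees down to $d$ labels. In approximation theory, the error of randomized sampling on an ellipsoid is known to be governed by its semi-axes, up to a constant factor \emph{in the number of samples}. See Novak~\cite{Nov} for the lower bound and~\cite{KU} for a survey. These results do not address disjointness, and they do not determine the error at a prescribed budget.

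Splitting vectors of small leverage into two spectrally similar halves is the Kadison--Singer problem~\cite{MSS}, for which polynomial time algorithms were found recently~\cite{EJ,JSS,Kat}. Applying such a split to the smoothed matrix of~\cite{AAMMR}, followed by~\cite{CP} in each half, is another route to removing the logarithm when $s$ is a large multiple of $d$. That route loses constant factors in the budget and in the noise term, which our results cannot afford. We do not use it.

Volume sampling is due to Deshpande et al.~\cite{DRVW}, and we rely on its analysis through symmetric polynomials by Guruswami and Sinop~\cite{GS}. Our leave-one-out step is in the spirit of~\cite{CLMMPS}. Turning an average-case guarantee into a worst-case one by online learning is standard, and Rao and Zhang~\cite{RZ} use this approach to construct experimental designs. Our lower bound builds on the Schur complement formula for the case in which a single column is left unselected; see, e.g.,~\cite[Section~4.2]{Simons}.

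\section{Preliminaries}

\noindent\textbf{Notation.} Throughout, $2\le s\le n$ and $m=\lfloor s/2\rfloor$. The rows of $\Xb\in\R^{n\times d}$ have Euclidean norm at most $1$, and $\sigma_j=\sigma_j(\Xb)$, so that $\sum_j\sigma_j^2\le n$. We write $\ip{\Ab}{\Cb}=\tr(\Ab^T\Cb)$, $S+i=S\cup\{i\}$ and $S-i=S\setminus\{i\}$. The principal submatrix of $\Kb$ on $S$ is $\Kb_S$. We denote by $e_\ell$ the $\ell$th elementary symmetric polynomial of a vector, or of the eigenvalues of a matrix. For a nonnegative vector or a positive semidefinite matrix, we set
\[
\gamma(\cdot)=e_{m+1}(\cdot)/e_m(\cdot),\qquad\text{with }\gamma=0\text{ when }e_m=0 .
\]
Running times are in the real arithmetic model, with eigendecompositions allowed.

\begin{assumption}[Bounded Residuals]\label{as:bounded}
For given $B,\sigma>0$ and $b=0,1$, the outcomes are fixed vectors $\yb^b=\Xb\betab^b+\zetab^b$ with $\norm{\betab^b}\le B$ and $\norm{\zetab^b}\le\sigma\sqrt n$.
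\end{assumption}

\begin{assumption}[Gaussian Noise~\cite{AAMMR}]\label{as:gauss}
For $b=0,1$, $\yb^b=\Xb\betab^b+\zetab^b$, where the $2n$ entries of $\zetab^0,\zetab^1$ are independent $N(0,\sigma^2)$ variables.
\end{assumption}

\begin{definition}[Effects and Error]
The ITE vector is $\tb=\yb^1-\yb^0$ and the ATE is $\tau=\one^T\tb/n$. An estimate $\hat\tb$ has $\rmse=\norm{\hat\tb-\tb}/\sqrt n$.
\end{definition}

\begin{definition}[Procedure]
A procedure with budget $s$ knows $\Xb$, enrolls at most $s$ distinct individuals, reads exactly one of $\yb^0_i,\yb^1_i$ for each enrolled $i$, and outputs an estimate. It may be randomized, and its choices may depend on the outcomes already read.
\end{definition}

\begin{definition}[Ridge Loss]
For $\lambda>0$, let
\[
L_\lambda(\yb)=\min_{\betab}\ \bigl(\norm{\betab}^2+\norm{\yb-\Xb\betab}^2/\lambda\bigr)=\yb^T(\Xb\Xb^T+\lambda\Ib)^{-1}\yb .
\]
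Equivalently, $L_\lambda(\yb)$ is the least value of $\norm\wb^2$ subject to $[\Xb,\ \sqrt\lambda\,\Ib]\,\wb=\yb$.
\end{definition}

For $\lambda=n\sigma^2/B^2$, Assumption~\ref{as:bounded} implies $L_\lambda(\yb^b)\le2B^2$. Conversely, it holds whenever $L_\lambda(\yb^b)\le B^2$ for both $b$.

\begin{definition}[Spectral Width]
For $\lambda>0$, let $a_j=\sqrt{\sigma_j^2+\lambda}$ and
\[
\Gamma=\Gamma_\lambda(\Xb,s)=\max_{m<N\le n}\ \frac{N-m}{\bigl(\sum_{j\le N}1/a_j\bigr)^2}.
\]
\end{definition}

For $\lambda=n\sigma^2/B^2$, the rate~\eqref{eq:rate} equals $B^2(s\Gamma+1)/n$. We will use the estimates
\begin{equation}\label{eq:width}
\frac{\lambda}{4m}\le\Gamma\le\frac{a_{k+1}^2}{m+1-k}\qquad(0\le k\le m).
\end{equation}
The first follows by taking $N=2m$. The second follows from $\sum_{j\le N}1/a_j\ge(N-k)/a_{k+1}$.

\begin{definition}[Volume Sampling]
Let $\Kb\succ0$ be an $n\times n$ matrix and let $T\subseteq[n]$. If $|T|\ge m$, the distribution $\Vol_\Kb(T)$ picks an $m$-element set $S\subseteq T$ with probability proportional to $\det\Kb_S$. If $|T|<m$, it picks $S=T$.
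\end{definition}

This distribution can be sampled in polynomial time~\cite{DR}.

\section{Individual Treatment Effect Estimation}\label{sec:ite}

This section presents the design and its ITE guarantees. Proofs that are not given here appear in Appendices~\ref{app:ite} and~\ref{app:lower}.

\paragraph{Overview of our approach.} We first pretend that an outcome vector is drawn from $N(0,\Kb)$. The best prediction from a sample is then the conditional mean, and choosing the sample is a column subset selection problem. Volume sampling of $m$ individuals from $[n]$ has expected squared error $(m+1)\gamma(\Kb)$~\cite{DRVW}. Three steps lead from there to a worst-case guarantee. We show that two disjoint samples can both nearly attain this error. We bound its maximum over all relevant covariances $\Kb$ by $O(s\Gamma)$. Finally, we mix the designs for polynomially many covariances, so that the guarantee holds for each fixed outcome vector. The Gaussian distribution is only a tool for constructing the design.

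\subsection{Volume Sampling on a Random Split}

\paragraph{Prediction matrix.} For $\Kb\succ0$ and $S\subseteq[n]$, define the $n\times n$ matrix $\Mb_S$ by
$\Mb_S\yb=\Kb[:,S]\,\Kb_S^{-1}\,\yb_S$, with $\Mb_\emptyset=0$. It reads only the entries of $\yb$ in $S$. For $\gb\sim N(0,\Kb)$,
\[
\Kb^{|S}:=\Cov(\gb\mid\gb_S)=(\Ib-\Mb_S)\Kb(\Ib-\Mb_S)^T .
\]

\begin{algorithm}[!ht]
\caption{\textsc{Split-Volume}}\label{alg:split}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $\Kb\succ0$, group size $m$.
\Statex \textbf{Output:} Two disjoint sets of size at most $m$, with their prediction matrices.
\State Put each $i\in[n]$ in $T$ independently with probability $1/2$.
\State Draw $S\sim\Vol_\Kb(T)$ and $S'\sim\Vol_\Kb([n]\setminus T)$.
\State \Return $(S,\Mb_S)$ and $(S',\Mb_{S'})$.
\end{algorithmic}
\end{algorithm}

The sets $S$ and $S'$ have the same marginal distribution. To mix several outputs of Algorithm~\ref{alg:split}, we use the following constructive form of the minimax theorem.

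\begin{lemma}[Mixing]\label{lem:mix}
Suppose that, given any $p\times p$ matrix $\Wb\succ0$ of trace $1$, a subroutine returns a random $\Qb\succeq0$ with $\E\ip\Qb\Wb\le1$. Let $0<\epsilon\le1$. With an expected $\mathrm{poly}(p,1/\epsilon)$ number of calls and operations, one can find outputs $\Qb_1,\dots,\Qb_J$ of the subroutine such that $\frac1J\sum_t\Qb_t\preceq(1+\epsilon)\Ib$.
\end{lemma}

\begin{algorithm}[!ht]
\caption{\textsc{Minimax-Design}}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input:} Covariates $\Xb$, budget $s$, parameter $\lambda>0$.
\Statex \textbf{Output:} Estimates $\hat\tb$ and $\hat\tau$.
\State Set $\Gb=[\Xb,\ \sqrt\lambda\,\Ib]$, $V_1=9s\Gamma+1$ and $V_2=50n\Gamma+4$.
\State Apply Lemma~\ref{lem:mix} with $p=2(n+d)$ and $\epsilon=1$ to the following subroutine.
\Statex \qquad (a) Let $\Cb$ be the sum of the two $(n+d)\times(n+d)$ diagonal blocks of $\Wb$.
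\Statex \qquad (b) Run \textsc{Split-Volume} on $\Kb=\Gb\Cb\Gb^T$. Let $\Rb_1=(\Ib-\Mb_S)\Gb$ and $\Rb_2=(\Ib-\Mb_{S'})\Gb$.
\Statex \qquad (c) Return $\Qb=\frac14\sum_{h=1,2}\diag\bigl(\Rb_h^T\Rb_h/V_1,\ \Rb_h^T\one\one^T\Rb_h/V_2\bigr)$.
\State Pick $t\in[J]$ uniformly. Label the two pairs that produced $\Qb_t$ as $(S^0,\Mb^0)$ and $(S^1,\Mb^1)$, in a uniformly random order.
\State Assign $S^0$ to control and $S^1$ to treatment, and observe their outcomes.
\State \Return $\hat\tb=\Mb^1\yb^1-\Mb^0\yb^0$ and $\hat\tau=\one^T\hat\tb/n$.
\end{algorithmic}
\end{algorithm}

\paragraph{Algorithm \textsc{Minimax-Design}.} Algorithm~\ref{alg:main} chooses both groups before it sees any outcome, and it never enrolls more than $2m\le s$ individuals. The first block of $\Qb$ records the ITE error and the second records the ATE error, so one experiment serves both purposes.

\subsection{Theoretical Guarantees}

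Our central lemma bounds the cost of disjointness. Its parameter $v$ is needed only for Theorem~\ref{thm:gauss}.

\begin{lemma}[Cost of Disjointness]\label{lem:disjoint}
Let $\Gb$ be any matrix with $n$ rows, each of norm at most $R$. Let $\Cb\succeq0$ and $v\ge0$ be such that $\Kb=\Gb\Cb\Gb^T+v\Ib\succ0$, and let $\nu_1\ge\dots\ge\nu_n$ be the eigenvalues of $\Gb\Cb\Gb^T$. Then each set $S$ returned by \textsc{Split-Volume} satisfies
\[
\E\tr\Kb^{|S}\le(m+1)\gamma(\Kb)+R^2\tr\Cb+v\Bigl(m+\sum_j\frac{\nu_j}{\nu_j+v}\Bigr).
\]
\end{lemma}

For $v=0$, this is the error of unrestricted volume sampling, with the same $m$ and with constant $1$, plus $R^2\tr\Cb$. Next we bound the first term uniformly in $\Cb$.

\begin{lemma}[Worst Covariance]\label{lem:spectral}
If $\Gb=[\Xb,\ \sqrt\lambda\,\Ib]$ and $\Cb\succ0$, then $\gamma(\Gb\Cb\Gb^T)\le7\,\Gamma\tr\Cb$.
\end{lemma}

\paragraph{RMSE guarantees.} These lemmas give a bound that requires no model for the outcomes.

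\begin{theorem}[Main ITE Error Bound]\label{thm:ite}
For all $\Xb$, $2\le s\le n$ and $\lambda>0$, Algorithm~\ref{alg:main} runs in expected polynomial time and enrolls at most $s$ individuals. For all $\yb^0,\yb^1\in\R^n$,
\[
\E[\rmse^2]\le\frac{8(9s\Gamma+1)}{n}\bigl(L_\lambda(\yb^0)+L_\lambda(\yb^1)\bigr).
\]
In particular, under Assumption~\ref{as:bounded} and with $\lambda=n\sigma^2/B^2$, we have $\E[\rmse^2]=O\bigl(B^2(s\Gamma+1)/n\bigr)$.
\end{theorem}

A simpler bound is available without knowledge of $B$ or $\sigma$.

\begin{corollary}\label{cor:ite}
Let $0\le k\le m$, $\kappa=\frac{m+1}{m+1-k}$ and $\lambda=\sigma_{k+1}^2+1/\kappa$. Under Assumption~\ref{as:bounded}, or under Assumption~\ref{as:gauss} with $\norm{\betab^0},\norm{\betab^1}\le B$,
\[
\E[\rmse^2]=O\Bigl(\kappa\sigma^2+\frac{B^2(1+\kappa\sigma_{k+1}^2)}{n}\Bigr).
\]
For $k=\lfloor s/4\rfloor$, this gives $\rmse=O\bigl(\sigma+B(1+\sigma_{k+1})/\sqrt n\bigr)$ with probability at least $9/10$.
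\end{corollary}
\begin{proof}
By~\eqref{eq:width}, $s\Gamma\le2\kappa a_{k+1}^2\le4\kappa\lambda$, and also $1\le\kappa\lambda$. Under either assumption, $\E L_\lambda(\yb^b)\le B^2+n\sigma^2/\lambda$. Now apply Theorem~\ref{thm:ite}. For $k=\lfloor s/4\rfloor$ we have $\kappa\le2$, and Markov's inequality gives the last statement.
\end{proof}

The next theorem shows that Theorem~\ref{thm:ite} is optimal, which establishes~\eqref{eq:rate}. We say that $\Xb'\in\R^{n\times d}$ is \emph{dominated} by $\Xb$ if its rows have norm at most $1$ and $\sigma_j(\Xb')\le\sigma_j(\Xb)$ for all $j$. In that case $\Gamma_\lambda(\Xb',s)\le\Gamma_\lambda(\Xb,s)$, so the upper bound for $\Xb$ also applies to $\Xb'$.

\begin{theorem}[ITE Lower Bound]\label{thm:itelower}
There is a universal $c>0$ with the following property. Suppose that $\sigma_1(\Xb)\ge1$, as is the case when some row has norm $1$. Let $B,\sigma>0$ and $\lambda=n\sigma^2/B^2$.
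\begin{enumerate}
\item[(a)] There is a matrix $\Xb'$ dominated by $\Xb$ such that every procedure with budget $s$ has, for some outcomes satisfying Assumption~\ref{as:bounded} with covariates $\Xb'$,
\[
\Pr\bigl[\rmse^2\ge c\,B^2(s\Gamma_\lambda(\Xb,s)+1)/n\bigr]\ge1/8 .
\]
\item[(b)] On $\Xb$ itself, the same statement holds with the threshold $c\,(\sigma^2+B^2\sigma_s^2/n)$.
\end{enumerate}
\end{theorem}

Part (b) is a two-outcome version of the classical bound~\cite{Nov}. Together with Corollary~\ref{cor:ite}, it gives a guarantee for each individual population. If $4s\le n$ and $\sigma\ge B/\sqrt n$, our design with budget $4s$ is within a constant factor of the best procedure with budget $s$.

Under Gaussian noise, the exact constants in Lemma~\ref{lem:disjoint} give a finer result.

\begin{theorem}[ITE Error under Gaussian Noise]\label{thm:gauss}
Let $0\le k\le m$, $\kappa=1+\frac{k}{m+1-k}$ and $0<\epsilon\le1$. There is a non-adaptive procedure with budget $s$, depending only on $\Xb,s,k,\epsilon$ and running in expected time $\mathrm{poly}(n,d,1/\epsilon)$, such that under Assumption~\ref{as:gauss},
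\[
\E[\rmse^2]\le2(1+\epsilon)\Bigl[\kappa\sigma^2+\bigl(1+(\kappa+1)\sigma_{k+1}^2\bigr)\frac{\norm{\betab^0}^2+\norm{\betab^1}^2}{n}\Bigr].
\]
\end{theorem}

For fixed $k\ge1$, the factor $\kappa$ strictly decreases with $m$. When $s\ge2d$ we may take $k=d$, so that $\sigma_{k+1}=0$.

\paragraph{Remark.} The excess $2\sigma^2d/(m+1-d)$ over $2\sigma^2$ has the right constant as $s/d\to\infty$. To see this, let $\Xb$ contain $n/d$ copies of each standard basis vector, and draw $\betab^0,\betab^1$ independently from $N(0,\rho^2\Ib)$. Suppose that a procedure puts $s_{bj}$ individuals of type $j$ in group $b$. At least $n/d-s$ individuals of that type are not enrolled, and each of their effects has posterior variance $\sum_b\bigl(\sigma^2+(\rho^{-2}+s_{bj}/\sigma^2)^{-1}\bigr)$. By convexity, the average mean squared error is at least
\[
2\Bigl(1-\frac{sd}{n}\Bigr)\Bigl(\sigma^2+\Bigl(\rho^{-2}+\frac{s}{2d\sigma^2}\Bigr)^{-1}\Bigr).
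\]
Let $n\to\infty$ and then $\rho\to\infty$. This lower bound tends to $2\sigma^2(1+2d/s)$, while our upper bound, averaged over the same prior, tends to $2(1+\epsilon)\sigma^2\bigl(1+\frac{d}{m+1-d}\bigr)$.

\section{Average Treatment Effect Estimation}\label{sec:ate}

We now turn to the estimate $\hat\tau$ returned by Algorithm~\ref{alg:main}. Proofs appear in Appendices~\ref{app:ate} and~\ref{app:lower}.

\paragraph{Overview of our approach.} The ATE estimator of~\cite{AAMMR} gives every participant a weight of order $1/s$, so a single unusual participant can move it by $B/s$. Our estimator instead averages predictions for all $n$ individuals. Applying Cauchy--Schwarz to Theorem~\ref{thm:ite} would ignore the cancellation among the prediction errors. We capture this cancellation by comparing volume sampling with a fictitious experiment that observes all of $T$, with added noise of variance $\gamma(\Kb)$.

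\subsection{Theoretical Guarantees}

\begin{lemma}\label{lem:sum}
In the setting of Lemma~\ref{lem:disjoint} with $v=0$,
\[
\E\bigl[\one^T\Kb^{|S}\one\bigr]\le6n\,\gamma(\Kb)+4R^2\tr\Cb .
\]
\end{lemma}

\begin{theorem}[Main ATE Error Bound]\label{thm:ate}
For all $\yb^0,\yb^1\in\R^n$, Algorithm~\ref{alg:main} satisfies
\[
\E(\hat\tau-\tau)^2\le\frac{8(50n\Gamma+4)}{n^2}\bigl(L_\lambda(\yb^0)+L_\lambda(\yb^1)\bigr).
\]
With $k=\lfloor s/4\rfloor$ and $\lambda=\sigma_{k+1}^2+s/n$, under either hypothesis of Corollary~\ref{cor:ite},
\[
\E(\hat\tau-\tau)^2=O\Bigl(\frac{\sigma^2}{s}+\frac{B^2\sigma_{k+1}^2}{ns}+\frac{B^2}{n^2}\Bigr).
\]
\end{theorem}

\begin{theorem}[ATE Lower Bound]\label{thm:atelower}
In the setting of Theorem~\ref{thm:itelower}, there is a matrix $\Xb'$ dominated by $\Xb$ such that every procedure with budget $s$ has, for some outcomes satisfying Assumption~\ref{as:bounded} with covariates $\Xb'$,
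\[
\Pr\Bigl[(\hat\tau-\tau)^2\ge c\Bigl(\frac{\sigma^2}{s}+\frac{B^2\sigma_s^2}{ns}+\frac{B^2}{n^2}\Bigr)\Bigr]\ge\frac18 .
\]
\end{theorem}

\paragraph{Remark.} The two bounds match when $s\ge4d$, and more generally whenever $\sigma_{\lfloor s/4\rfloor+1}=O(\sigma_s)$. For $s\ge4d$, the dependence on $B$ is the same as that of the Gram--Schmidt Walk design~\cite{HSSZ} run on all $n$ individuals. Unlike the Horvitz--Thompson estimator used with that design, $\hat\tau$ may be biased. The bias is included in the error bounds above.

\section{Conclusion}

We have determined the minimax ITE error under bounded residuals for every budget and every spectrum, and the minimax ATE error up to a constant factor in the index of one singular value. Several questions remain. We do not know the exact order of the ATE error at budgets where the spectrum drops sharply. The lower bounds in Theorems~\ref{thm:itelower} and~\ref{thm:atelower} use structured residuals, so independent Gaussian noise may permit a smaller error, for instance when $s$ is very close to $2d$. Finally, our results are theoretical and we report no experiments. The mixing step has a high polynomial cost, and a faster construction would be of practical interest.

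\appendix
\section{Appendix}

Sections~\ref{app:ite} and~\ref{app:ate} prove the upper bounds, and Section~\ref{app:lower} proves the lower bounds. We begin with three known facts. We also use Newton's inequality $e_{\ell-1}e_{\ell+1}\le e_\ell^2$ for nonnegative vectors, with $e_{-1}=0$. We write $\mu_{-j}$ for the vector $\mu$ with its $j$th entry deleted.

\begin{fact}[\cite{ML,Dav}]\label{f:concave}
The function $\gamma$ is concave and nondecreasing on positive semidefinite matrices. Moreover, $\gamma(\Kb)$ is at most $\gamma$ of the diagonal of $\Kb$ in any orthonormal basis.
\end{fact}

Concavity on nonnegative vectors is the Marcus--Lopes inequality, and Davis's theorem transfers it to matrices. Monotonicity follows because $\gamma$ is also nonnegative and homogeneous of degree one. The last statement follows by averaging over conjugations by diagonal sign matrices.

Given $\Kb\succ0$, let $\phib_1,\dots,\phib_n$ be the columns of $\Kb^{1/2}$. Let $\Ab_T=\sum_{i\in T}\phib_i\phib_i^T$, so that $\Ab_{[n]}=\Kb$. Let $\Pib_S$ be the orthogonal projection onto the span of $\{\phib_i:i\in S\}$. Then
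\[
\Kb^{|S}=\Kb^{1/2}(\Ib-\Pib_S)\Kb^{1/2},\qquad e_\ell(\Ab_T)=\sum_{S\subseteq T,\,|S|=\ell}\det\Kb_S .
\]

\begin{fact}[see \cite{RK,BBC}]\label{f:proj}
Let $\Ab_T=\sum_{j=1}^n\mu_j\ub_j\ub_j^T$ be an eigendecomposition, and let $0\le\ell\le\min(m,|T|)$. Draw an $\ell$-element set $S\subseteq T$ with probability proportional to $\det\Kb_S$. Then
\[
\E[\Ib-\Pib_S]=\sum_j\frac{e_\ell(\mu_{-j})}{e_\ell(\mu)}\,\ub_j\ub_j^T,
\]
and this matrix is nonincreasing in $\ell$ in the semidefinite order.
\end{fact}
\begin{proof}
Fix a vector $\phib$. By Cauchy--Binet, $e_{\ell+1}(\Ab_T+\phib\phib^T)-e_{\ell+1}(\Ab_T)$ equals $\sum_S\det\Kb_S\,\norm{(\Ib-\Pib_S)\phib}^2$. Expanding principal minors in the eigenbasis shows that it also equals $\sum_j\ip{\ub_j}{\phib}^2e_\ell(\mu_{-j})$. This proves the formula. With $f_\ell=e_\ell(\mu_{-j})$, the $j$th coefficient is $f_\ell/(f_\ell+\mu_jf_{\ell-1})$. After clearing denominators, its monotonicity reduces to $\mu_jf_\ell f_{\ell-2}\le\mu_jf_{\ell-1}^2$, which is Newton's inequality.
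\end{proof}

The third fact is a Gaussian form of the potential argument for online regression~\cite{CLW}.

\begin{fact}\label{f:tele}
Let $\wb\sim N(0,\Cb)$, and let $\rb_1,\dots,\rb_q$ have norm at most $R$. Observe the values $\ip{\rb_i}{\wb}$ in order, each with independent $N(0,v)$ noise. Let $h_i$ be the variance of $\ip{\rb_i}{\wb}$ given the earlier observations, and suppose that $h_i+v>0$. Then $\sum_ih_i^2/(h_i+v)\le R^2\tr\Cb$.
\end{fact}
\begin{proof}
Let $\Cb_i$ be the covariance of $\wb$ given $i$ observations. Then
$\tr\Cb_{i-1}-\tr\Cb_i=\norm{\Cb_{i-1}\rb_i}^2/(h_i+v)$ and $h_i=\rb_i^T\Cb_{i-1}\rb_i\le R\norm{\Cb_{i-1}\rb_i}$. Sum over $i$.
\end{proof}

\subsection{Individual Treatment Effect Estimation}\label{app:ite}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
We use online gradient ascent~\cite{Zin} on $\mathcal D=\{\Pb\succeq0:\tr\Pb=1\}$. Put $\eta=\epsilon/4$, $D=2p/\eta$, $J=\lceil D^2/\eta^2\rceil$, $\alpha=1/(D\sqrt J)$ and $\Pb_1=\Ib/p$. In round $t$, call the subroutine on $\Wb_t=(1-\eta)\Pb_t+\eta\Ib/p$ until it returns a matrix $\Qb_t$ with $\ip{\Qb_t}{\Wb_t}\le1+\eta$. By Markov's inequality, each call succeeds with probability at least $\eta/(1+\eta)$. The accepted matrix satisfies
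\[
\ip{\Qb_t}{\Pb_t}\le\frac{1+\eta}{1-\eta},\qquad\norm{\Qb_t}_F\le\tr\Qb_t\le D .
\]
Let $\Pb_{t+1}$ be the Frobenius projection of $\Pb_t+\alpha\Qb_t$ onto $\mathcal D$. For every $\Pb\in\mathcal D$,
\[
\norm{\Pb_{t+1}-\Pb}_F^2\le\norm{\Pb_t-\Pb}_F^2-2\alpha\ip{\Qb_t}{\Pb-\Pb_t}+\alpha^2D^2 .
\]
Since $\norm{\Pb_1-\Pb}_F\le1$, summing gives $\sum_t\ip{\Qb_t}{\Pb-\Pb_t}\le D\sqrt J\le\eta J$. Hence
$\ip{\frac1J\sum_t\Qb_t}{\Pb}\le\frac{1+\eta}{1-\eta}+\eta\le1+\epsilon$ for every $\Pb\in\mathcal D$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:disjoint}]
Let $\Delta_i(S)$ be the $i$th diagonal entry of $\Kb^{|S}$. It vanishes for $i\in S$, and for $i\notin S$,
\[
\Delta_i(S)=\det\Kb_{S+i}/\det\Kb_S=\phib_i^T(\Ib-\Pib_S)\phib_i .
\]
Define the leave-one-out error $\Lambda(S)=\sum_{i\in S}\Delta_i(S-i)$.

\emph{Step 1: individuals in $T$.} For every fixed $T$,
\begin{equation}\label{eq:inside}
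\E_{S\sim\Vol_\Kb(T)}\sum_{i\in T}\Delta_i(S)=(m+1)\gamma(\Ab_T).
\end{equation}
If $|T|\le m$, both sides vanish. Otherwise, the identity holds because each $(m+1)$-element subset of $T$ arises as $S+i$ in exactly $m+1$ ways.

\emph{Step 2: individuals outside $T$.} For $i\in T$, put $u_i(T)=\E_{S\sim\Vol_\Kb(T-i)}\Delta_i(S)$. Since $T$ is uniform, the bijection $T\mapsto T+i$ gives
\begin{equation}\label{eq:swap}
\E\sum_{i\notin T}\Delta_i(S)=\E_T\sum_{i\in T}u_i(T).
\end{equation}
We claim that, for every fixed $T$,
\begin{equation}\label{eq:outside}
\sum_{i\in T}u_i(T)\le(m+1)\gamma(\Ab_T)+\E_{S\sim\Vol_\Kb(T)}\Lambda(S).
\end{equation}
If $|T|\le m$, both sides equal $\Lambda(T)$. Suppose that $|T|>m$, and fix $i\in T$. Write $D_\ell=e_\ell(\Ab_T)=D_\ell^++D_\ell^-$, where $D_\ell^+$ sums $\det\Kb_S$ over the $\ell$-element subsets of $T$ that contain $i$, and $D_\ell^-$ sums over those that do not. Then
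\begin{equation}\label{eq:ui}
u_i(T)=\frac{D_{m+1}^+}{D_m^-}=\frac{D_{m+1}^+}{D_m}+\frac{D_m^+}{D_m}\cdot\frac{D_{m+1}^+}{D_m^-}.
\end{equation}
Summed over $i\in T$, the first term gives $(m+1)D_{m+1}/D_m=(m+1)\gamma(\Ab_T)$.

For the second term, note that $D_{\ell+1}^+/D_\ell^-$ is the mean of $\Delta_i(S)$ under volume sampling of $\ell$ elements from $T-i$. By Fact~\ref{f:proj}, $D_{m+1}^+/D_m^-\le D_m^+/D_{m-1}^-$. Letting $I$ range over the $(m-1)$-element subsets of $T-i$, Cauchy--Schwarz gives
\[
(D_m^+)^2=\Bigl(\sum_I\det\Kb_I\,\Delta_i(I)\Bigr)^2\le D_{m-1}^-\sum_I\det\Kb_I\,\Delta_i(I)^2=D_{m-1}^-\sum_I\det\Kb_{I+i}\,\Delta_i(I).
\]
The second term of~\eqref{eq:ui} is therefore at most
\[
\frac1{D_m}\sum_I\det\Kb_{I+i}\,\Delta_i(I)=\E_{S\sim\Vol_\Kb(T)}\bigl[1_{\{i\in S\}}\Delta_i(S-i)\bigr].
\]
Summing over $i$ proves~\eqref{eq:outside}.

\emph{Step 3: averaging over $T$.} We have $\E\Ab_T=\Kb/2$, so Fact~\ref{f:concave} gives $\E\gamma(\Ab_T)\le\gamma(\Kb)/2$. Combining this with~\eqref{eq:inside}, \eqref{eq:swap} and~\eqref{eq:outside},
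\[
\E\tr\Kb^{|S}\le(m+1)\gamma(\Kb)+\E\Lambda(S).
\]

\emph{Step 4: the leave-one-out error.} Fix $S$ with $|S|\le m$. Realize $\gb\sim N(0,\Kb)$ as $\Gb\wb$ plus independent noise of variance $v$, with $\wb\sim N(0,\Cb)$. Let $h_i=\Var((\Gb\wb)_i\mid\gb_{S-i})$. Then
\[
\Delta_i(S-i)=v+h_i=v+v\,\frac{h_i}{h_i+v}+\frac{h_i^2}{h_i+v}.
\]
The first terms sum to at most $vm$. Since $h_i+v=1/(\Kb_S^{-1})_{ii}$, the second terms sum to $v\tr(\Ib-v\Kb_S^{-1})$. By eigenvalue interlacing, this is at most $v\sum_j\nu_j/(\nu_j+v)$. Finally, $h_i$ can only increase if we condition on just those elements of $S$ that precede $i$, and $h\mapsto h^2/(h+v)$ is increasing. By Fact~\ref{f:tele}, the third terms sum to at most $R^2\tr\Cb$.
\end{proof}

The next proof and that of Theorem~\ref{thm:gauss} use a counting inequality, as in~\cite{GS}. Every $(m+1)$-element set contains at least $m+1-k$ indices larger than $k$. Hence, for $x\in\R_{\ge0}^n$ and $0\le k\le m$,
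\begin{equation}\label{eq:count}
(m+1-k)\,e_{m+1}(x)\le\sum_{|I|=m}\Bigl(\prod_{i\in I}x_i\Bigr)\sum_{j>k,\ j\notin I}x_j .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:spectral}]
The singular values of $\Gb$ are $a_1\ge\dots\ge a_n$. In the basis of its left singular vectors, the diagonal of $\Gb\Cb\Gb^T$ is $(a_j^2c_j)_j$, where $c_j>0$ and $\sum_jc_j\le\tr\Cb$. Let $\gamma_*=\gamma((a_j^2c_j)_j)$, which is at least $\gamma(\Gb\Cb\Gb^T)$ by Fact~\ref{f:concave}. Put $x_j=a_j^2c_j/\gamma_*$. Then $e_{m+1}(x)=e_m(x)$ and $\tr\Cb\ge\gamma_*\sum_jx_j/a_j^2$. It suffices to prove
\begin{equation}\label{eq:goal}
\sum_jx_j/a_j^2\ge1/(7\Gamma).
\end{equation}
By the rearrangement inequality, we may assume that $x_1\ge\dots\ge x_n$.

We first show that
\begin{equation}\label{eq:mode}
\sum_j\frac{x_j}{1+x_j}\ge m,
\end{equation}
a special case of a theorem of Darroch~\cite{Dar}. Fix $j$ and let $f_\ell=e_\ell(x_{-j})$, so that $f_{m+1}+x_jf_m=f_m+x_jf_{m-1}$. If $f_m<f_{m-1}$, Newton's inequality would give $f_{m+1}<f_m$, contradicting this equation. Thus $f_m\ge f_{m-1}$, and $x_jf_{m-1}/e_m(x)\le x_j/(1+x_j)$. The left sides sum to $m$, which proves~\eqref{eq:mode}.

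Let $k$ be the number of entries with $x_j\ge1/2$, and set
\[
t=\sum_{j>k}x_j,\qquad q=\lfloor2t\rfloor,\qquad N=k+q,\qquad r=N-m .
\]
Since $2t\le n-k$, we have $N\le n$. We also have $r\ge1+q/2$. This is clear if $k>m$. If $k\le m$, then~\eqref{eq:count} gives $t\ge m+1-k$, so $q\ge2(m+1-k)$ and $r=q-(m-k)\ge1+q/2$.

Next we pack the small entries together. Define $x'_j=x_j$ for $j\le k$ and $x'_j=1/2$ for $k<j\le N$. Because $q/2\le t$, the total added to the entries $k<j\le N$ is at most $\sum_{j>N}x_j$. Because $1/a_j^2$ is nondecreasing, it follows that
\[
\sum_{j\le n}x_j/a_j^2\ge\sum_{j\le N}x'_j/a_j^2 .
\]
By~\eqref{eq:mode} and $t\le q+1/2$, we have $\sum_{j\le k}1/(1+x_j)\le k-m+t\le r+1/2$. Since $1/x\le3/(1+x)$ for $x\ge1/2$,
\[
\sum_{j\le N}1/x'_j\le3(r+\tfrac12)+2q\le3(r+\tfrac12)+4(r-1)\le7r .
\]
Cauchy--Schwarz now gives
\[
\sum_{j\le N}\frac{x'_j}{a_j^2}\ge\frac{\bigl(\sum_{j\le N}1/a_j\bigr)^2}{\sum_{j\le N}1/x'_j}\ge\frac{\bigl(\sum_{j\le N}1/a_j\bigr)^2}{7(N-m)}\ge\frac1{7\Gamma},
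\]
which proves~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ite}]
We check the hypothesis of Lemma~\ref{lem:mix} for the subroutine in Algorithm~\ref{alg:main}. There $\Cb\succ0$, $\tr\Cb=1$, $\Kb\succ0$, and the rows of $\Gb$ have squared norm at most $1+\lambda$. By~\eqref{eq:width}, $\lambda\le2s\Gamma$. We apply Lemmas~\ref{lem:disjoint} and~\ref{lem:spectral}, together with Lemma~\ref{lem:sum}, which is proved independently in Section~\ref{app:ate}. For $h=1,2$,
\begin{align*}
\E\ip{\Rb_h^T\Rb_h}{\Cb}&=\E\tr\Kb^{|S}\le7(m+1)\Gamma+1+\lambda\le V_1,\\
\E\ip{\Rb_h^T\one\one^T\Rb_h}{\Cb}&=\E[\one^T\Kb^{|S}\one]\le42n\Gamma+4(1+\lambda)\le V_2 .
\end{align*}
Both diagonal blocks of $\Wb$ are at most $\Cb$ in the semidefinite order, so $\E\ip\Qb\Wb\le1$. Lemma~\ref{lem:mix} therefore gives the running time and the bound $\frac1J\sum_t\Qb_t\preceq2\Ib$.

Let $\Rb^b=(\Ib-\Mb^b)\Gb$. Averaging over the choice of $t$ and the random labeling, we obtain, for $b=0,1$,
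\begin{equation}\label{eq:operator}
\E\bigl[(\Rb^b)^T\Rb^b\bigr]\preceq4V_1\Ib,\qquad\E\bigl[(\Rb^b)^T\one\one^T\Rb^b\bigr]\preceq4V_2\Ib .
\end{equation}
Write $\yb^b=\Gb\wb^b$ with $\norm{\wb^b}^2=L_\lambda(\yb^b)$. Then $\tb-\hat\tb=\Rb^1\wb^1-\Rb^0\wb^0$, and so
\[
\E\norm{\tb-\hat\tb}^2\le2\sum_b\E\norm{\Rb^b\wb^b}^2\le8V_1\bigl(L_\lambda(\yb^0)+L_\lambda(\yb^1)\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Put $\alpha=1+(\kappa+1)\sigma_{k+1}^2$. Consider $\Kb=\Xb\Cb\Xb^T+v\Ib$ with $\Cb\succ0$ and $v>0$, and let $\nu_1\ge\dots\ge\nu_n$ be the eigenvalues of $\Xb\Cb\Xb^T$. Let $\Pb$ project onto the top $k$ left singular vectors of $\Xb$. By Ky Fan's inequality,
\[
\sum_{j>k}\nu_j\le\tr\bigl((\Ib-\Pb)\Xb\Cb\Xb^T\bigr)\le\sigma_{k+1}^2\tr\Cb .
\]
Apply~\eqref{eq:count} to $x_j=\nu_j+v$. The inner sum has at most $n-m$ terms, so
\[
(m+1)\gamma(\Kb)\le\kappa\bigl(\sigma_{k+1}^2\tr\Cb+(n-m)v\bigr).
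\]
Also $v\sum_j\nu_j/(\nu_j+v)\le vk+\sigma_{k+1}^2\tr\Cb$, and $m+k\le\kappa m$. Lemma~\ref{lem:disjoint} with $\Gb=\Xb$ and $R=1$ now yields
\begin{equation}\label{eq:gauss}
\E\tr\Kb^{|S}\le\alpha\tr\Cb+\kappa nv .
\end{equation}

Define $\Zb_S=\Xb^T(\Ib-\Mb_S)^T(\Ib-\Mb_S)\Xb$ and $z_S=\norm{\Ib-\Mb_S}_F^2$, so that $\tr\Kb^{|S}=\ip{\Zb_S}{\Cb}+z_Sv$. We run Algorithm~\ref{alg:main} with the given $\epsilon$, with $p=d+1$, and with the following subroutine. If $\Wb$ has diagonal blocks $\Wb'\in\R^{d\times d}$ and $w\in\R$, run \textsc{Split-Volume} on the matrix $\Kb$ given by $\Cb=\Wb'/\alpha$ and $v=w/(\kappa n)$, and return
\[
\Qb=\diag\Bigl(\frac{\Zb_S+\Zb_{S'}}{2\alpha},\ \frac{z_S+z_{S'}}{2\kappa n}\Bigr).
\]
By~\eqref{eq:gauss}, $\E\ip\Qb\Wb\le\tr\Wb'+w=1$. Let $\Zb^b$ and $z^b$ be the quantities associated with $\Mb^b$. Lemma~\ref{lem:mix} gives $\E\Zb^b\preceq(1+\epsilon)\alpha\Ib$ and $\E z^b\le(1+\epsilon)\kappa n$. The noise vectors are centered, independent of each other, and independent of the design. Hence
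\begin{align*}
\E\norm{\tb-\hat\tb}^2&=\E\norm{(\Ib-\Mb^1)\Xb\betab^1-(\Ib-\Mb^0)\Xb\betab^0}^2+\sigma^2\E[z^0+z^1]\\
&\le2(1+\epsilon)\bigl[\alpha(\norm{\betab^0}^2+\norm{\betab^1}^2)+\kappa n\sigma^2\bigr].\qedhere
\end{align*}
\end{proof}

\subsection{Average Treatment Effect Estimation}\label{app:ate}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Write $\gamma=\gamma(\Kb)>0$. We first show that, for every $T$,
\begin{equation}\label{eq:noisy}
\E_{S\sim\Vol_\Kb(T)}[\Ib-\Pib_S]\preceq2\gamma(\Ab_T+\gamma\Ib)^{-1}.
\end{equation}
If $|T|\le m$, the left side is the projection onto the kernel of $\Ab_T$, and~\eqref{eq:noisy} is immediate. Otherwise, consider the coefficient $\rho_j=e_m(\mu_{-j})/e_m(\mu)$ in Fact~\ref{f:proj}. We have $\rho_j\le1$. Since $\mu_je_m(\mu_{-j})\le e_{m+1}(\mu)$, we also have $\mu_j\rho_j\le\gamma(\Ab_T)\le\gamma$. Thus $\rho_j\le2\gamma/(\mu_j+\gamma)$, which proves~\eqref{eq:noisy}.

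Let $\gb=\Gb\wb$ with $\wb\sim N(0,\Cb)$, and let $\xi_1,\dots,\xi_n$ be $N(0,\gamma)$ variables, with $\wb$, $T$ and the $\xi_i$ all independent. The matrix $\gamma\Kb^{1/2}(\Ab_T+\gamma\Ib)^{-1}\Kb^{1/2}$ is the covariance of $\gb$ given $T$ and $(g_i+\xi_i)_{i\in T}$. By~\eqref{eq:noisy}, $\E[\one^T\Kb^{|S}\one]$ is at most twice the mean squared error of any estimator of $\one^T\gb$ based on these data.

We use a sequential version of the augmented inverse probability weighted estimator. Let $\chi_i=1_{\{i\in T\}}$. Let $p_i$ and $h_i$ be the mean and variance of $g_i$ given $\chi_1,\dots,\chi_{i-1}$ and the observations with index smaller than $i$. The estimator $\sum_i\bigl[p_i+2\chi_i(g_i+\xi_i-p_i)\bigr]$ has error
\[
\sum_i\bigl[(2\chi_i-1)(g_i-p_i)+2\chi_i\xi_i\bigr].
\]
The $i$th summand has mean zero given $\gb$ and $(\chi_j,\xi_j)_{j<i}$. The summands are therefore uncorrelated, and the mean squared error is
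\[
\sum_i(\E h_i+2\gamma)\le3n\gamma+\sum_i\E\frac{h_i^2}{h_i+\gamma}=3n\gamma+2\E\sum_{i\in T}\frac{h_i^2}{h_i+\gamma}\le3n\gamma+2R^2\tr\Cb .
\]
The equality holds because $h_i$ is independent of $\chi_i$, and the last step is Fact~\ref{f:tele}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ate}]
In the notation of the proof of Theorem~\ref{thm:ite}, $n(\tau-\hat\tau)=\one^T\Rb^1\wb^1-\one^T\Rb^0\wb^0$. The first bound follows from the second inequality in~\eqref{eq:operator}. For the stated $k$ and $\lambda$, we have $\Gamma\le8\lambda/s$ by~\eqref{eq:width}, and $1/n\le\lambda/s$. The first bound is then $O\bigl(\frac{\lambda}{ns}(B^2+n\sigma^2/\lambda)\bigr)$, which is the second bound.
\end{proof}

\subsection{Lower Bounds}\label{app:lower}

Throughout this section, $\lambda=n\sigma^2/B^2$ and $\eta=1/128$. We use a standard reduction to Gaussian priors.

\begin{claim}\label{cl:prior}
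Fix the covariates. Let $\thetab^0,\thetab^1$ be independent centered Gaussian vectors with $\E\norm{\thetab^b}^2=\eta$. Let $\yb^b$ be a linear function of $\thetab^b$ whose ridge loss for these covariates is at most $4B^2\norm{\thetab^b}^2$. Let $\ub$ be either $\tb$ or $\tau$. Suppose that
\[
\tr\Cov(\ub\mid\yb^0_{S^0},\yb^1_{S^1})\ge V
\]
for all disjoint $S^0,S^1$ of total size at most $s$. Then every procedure with budget $s$ has $\Pr[\norm{\hat\ub-\ub}^2\ge V/4]\ge1/8$ for some outcomes satisfying Assumption~\ref{as:bounded}.
\end{claim}
\begin{proof}
Condition on the random seed of the procedure and on everything it observes. Each query is determined by the seed and the earlier answers. By induction on the queries, the posterior is the same as if the final sets $S^0,S^1$ had been fixed in advance. Thus $\hat\ub-\ub$ is conditionally Gaussian, and $Z=\norm{\hat\ub-\ub}^2$ has conditional mean at least $V$.

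The squared norm of any Gaussian vector satisfies $\E Z^2\le3(\E Z)^2$. The Paley--Zygmund inequality then gives $\Pr[Z\ge V/4]\ge3/16$. By Markov's inequality, $\norm{\thetab^0}^2+\norm{\thetab^1}^2\le1/4$ except with probability at most $8\eta=1/16$. On this event both ridge losses are at most $B^2$, so Assumption~\ref{as:bounded} holds. With probability at least $1/8$, the assumption holds and $Z\ge V/4$. Averaging over the prior gives the claim.
\end{proof}

We use two kinds of populations, both dominated by $\Xb$.

\paragraph{A single informative individual.} Let $\Xb_*$ have a $1$ in position $(1,1)$ and zeros elsewhere. Let $\yb^b=(B\theta^b,0,\dots,0)$ with $\theta^b\sim N(0,\eta)$. The ridge loss is at most $B^2(\theta^b)^2$. At least one of $\theta^0,\theta^1$ is unobserved, so Claim~\ref{cl:prior} applies with
\begin{equation}\label{eq:single}
V=\eta B^2\ \text{ for }\tb,\qquad V=\eta B^2/n^2\ \text{ for }\tau .
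\end{equation}

\paragraph{Blocks with flat singular vectors.} Fix $m<N\le n$ and let $q=\lfloor n/N\rfloor\ge n/(2N)$. Choose $N$ disjoint blocks of $q$ individuals. Let the columns of $\Zb\in\R^{n\times N}$ be their indicator vectors divided by $\sqrt q$. Let $\Fb$ be the $N\times N$ Hartley matrix,
\[
\Fb_{ij}=\bigl(\cos(2\pi ij/N)+\sin(2\pi ij/N)\bigr)/\sqrt N,
\]
which is orthogonal and has $\Fb_{ij}^2\le2/N$. Then $\Ub=\Zb\Fb$ has orthonormal columns and $\Ub_{ij}^2\le4/n$. Define
\[
\Xb_N=\tfrac12\,\Ub\diag(\sigma_1,\dots,\sigma_N),
\]
adding or deleting zero columns so that there are $d$ columns. Its squared row norms are at most $\frac1n\sum_j\sigma_j^2\le1$, so it is dominated by $\Xb$. The $j$th column of $\Ub$ is an eigenvector of $\Xb_N\Xb_N^T+\lambda\Ib$ with eigenvalue at least $a_j^2/4$. Consequently, the ridge loss for $\Xb_N$ satisfies
\begin{equation}\label{eq:feasible}
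L_\lambda(\Ub\mathbf z)\le4\sum_{j\le N}z_j^2/a_j^2\qquad\text{for all }\mathbf z\in\R^N .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:itelower}]
(a) Let $N$ attain the maximum in the definition of $\Gamma$, and put $H=\sum_{j\le N}1/a_j$. On $\Xb_N$, take independent $\theta^b_j\sim N(0,\eta/(Ha_j))$ and
\[
\yb^b=\Zb\fb^b,\qquad\fb^b=B\,\Fb\diag(a_1,\dots,a_N)\thetab^b .
\]
Then $\E\norm{\thetab^b}^2=\eta$, and~\eqref{eq:feasible} gives the ridge loss condition of Claim~\ref{cl:prior}. The inverse covariance matrix of $\fb^b$ is $\frac{H}{\eta B^2}\Fb\diag(1/a_j)\Fb^T$, and its diagonal entries are at most $2H^2/(\eta B^2N)$. Each coordinate of $\fb^b$ thus has variance at least $\eta B^2N/(2H^2)$, even given all the others.

An observation reveals at most one of the $2N$ coordinates of $(\fb^0,\fb^1)$, so at least $2N-s\ge N-m$ of them are unobserved. The vectors $\fb^0,\fb^1$ remain independent given the observations, and $\Zb$ has orthonormal columns. Using $N\ge s/2$, we obtain
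\[
\tr\Cov(\tb\mid\yb^0_{S^0},\yb^1_{S^1})\ge\frac{\eta B^2N(N-m)}{2H^2}\ge\frac\eta4B^2s\Gamma .
\]
Take $\Xb'=\Xb_N$ if $s\Gamma\ge1$. Otherwise take $\Xb'=\Xb_*$ and use~\eqref{eq:single}. In both cases Claim~\ref{cl:prior} applies with $V=\eta B^2(s\Gamma+1)/8$.

(b) Let $\Ub_s$ consist of orthonormal eigenvectors for the $s$ largest eigenvalues of $\Xb\Xb^T$. Take $\yb^b=Ba_s\Ub_s\thetab^b$ with $\thetab^b\sim N(0,\frac\eta s\Ib)$. Then $L_\lambda(\yb^b)\le B^2\norm{\thetab^b}^2$. Conditioning on $|S^b|$ linear measurements leaves $\thetab^b$ with a covariance of trace at least $\frac\eta s(s-|S^b|)$. Summing over $b$, Claim~\ref{cl:prior} applies with $V=\eta B^2a_s^2=\eta(n\sigma^2+B^2\sigma_s^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:atelower}]
On $\Xb_N$ with $N=s$, take $\yb^b=\Zb\fb^b$, where $\fb^b=Ba_s\Fb\thetab^b$ and $\thetab^b\sim N(0,\frac\eta s\Ib)$. The ridge loss condition follows from~\eqref{eq:feasible}. The $2s$ coordinates of $(\fb^0,\fb^1)$ are independent with variance $\eta B^2a_s^2/s$, and at least $s$ of them are unobserved. Since $\tau=\frac{\sqrt q}{n}\one^T(\fb^1-\fb^0)$, its conditional variance is at least
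\[
\frac{q\,\eta B^2a_s^2}{n^2}\ge\frac\eta2\Bigl(\frac{\sigma^2}{s}+\frac{B^2\sigma_s^2}{ns}\Bigr).
\]
Compare this value with the one in~\eqref{eq:single}, let $\Xb'$ be the population that gives the larger of the two, and apply Claim~\ref{cl:prior}.
\end{proof}

\end{document}
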